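\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\bproof}{\noindent{\bf Proof.}\ }
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Birkhoff--von Neumann Decomposition with Bounded Server Fan-Out
for All-to-All GPU Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cluster of $n$ servers with $m$ GPUs each, the hierarchical
Birkhoff--von Neumann (BvN) decomposition connects every server to a single
peer in each time slot. Even with free forwarding inside servers, this can
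cost $n-1$ slots more than the port-capacity bound $T$. We ask how quickly
the loss disappears when $k$ peers per slot are allowed. Running $k$ matchings
side by side suggests a loss of order $n/k$, which vanishes once $T$ is of
order $n^2/k$.

We show that both quantities are governed by $k^2$ instead. If $T\ge 16n/k$,
every traffic matrix can be cleared in $T+O(n/k^2+\ln^2 n)$ slots. If
$2\le k\le\min\{m,n\}$, no slot is lost once $T$ exceeds a constant times
$(n/k)^2\ln(2m/k)$. Conversely, for $m\ge4k^2$, some matrices lose
$\Omega(n/k^2)$ slots even when $T$ is as large as a constant times
$(n/k)^2$. Behind the upper bounds is a theorem on matrices: for $k\le n$, every
$n\times n$ doubly stochastic matrix dominates $\Omega(k^2/n^2)$ times a doubly
stochastic matrix with at most $k$ nonzero entries in each row and column.
This order is best possible. We also bound the mean frame length of dynamic
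frame sizing with fan-out $k$ under admissible Poisson arrivals.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The duration of an all-to-all exchange in a GPU cluster is largely decided by
the network between servers. Links inside a server are fast enough that a
packet can leave through any local network interface card (NIC). The scheduler
therefore faces an $n\times n$ matrix of server-to-server demands, and each
server can send and receive $m$ packets per slot. The busiest server gives a
lower bound of $T$ slots on the completion time.

Recent schedulers pair up whole servers. FAST \cite{FAST} does so to avoid
incast. Wu, Chang, Lee and Chao \cite{WCLC} do so to reduce the cost of the
Birkhoff--von Neumann (BvN) decomposition \cite{Birkhoff}: their hierarchical
decomposition first selects a matching of servers and then matches the GPUs of
each selected pair. In slotted time this has a price. A pair with fewer than
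$m$ packets left still occupies both servers for a whole slot, and the schedule
can be $n-1$ slots longer than $T$. A flat decomposition attains $T$, but it
may connect a server to $m$ others at once. This raises the question studied
here. \emph{If a server may send to $k$ servers and receive from $k$ servers in
a slot, how many slots are lost, and when is nothing lost?} We call $k$ the
\emph{fan-out}.

Known decomposition methods give a first answer. One can divide the NICs into
$k$ equal lanes and round each demand up to a multiple of the lane width. This
is the quotient-and-residue idea that Towles and Dally \cite{TD} used for
switches with configuration overhead, and it loses up to about $n/k$ slots.
Alternatively, one can write the matrix exactly as a combination of at most
$n^2-2n+2$ permutation matrices \cite{MR} and place $k$ of them in each slot.
This is lossless when $T$ is of order $n^2/k$. Later work approximates a matrix
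by few permutations \cite{VIT} or distributes permutations over parallel
circuit switches \cite{SPECTRA}. All of these methods count permutations. Since
a generic doubly stochastic matrix needs $n^2-2n+2$ of them, an exact
decomposition with $k$ permutations per term needs about $n^2/k$ terms. For a
single sender, our problem is bin packing with splittable items and a
cardinality constraint \cite{CGMV}. That problem does not have the coupling
between senders and receivers which is the main difficulty here.

A graph of degree $k$ can carry many more than $k$ permutations, and we show
that this freedom is worth a second factor of $k$. In each slot we send most of
the traffic in large chunks. We choose these chunks by two independent random
roundings, and we pair the NICs that the first rounding leaves idle at senders
with those that the second leaves idle at receivers, and vice versa. The small
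demands can then fill almost all of the idle capacity.

Our results, for the slotted model with free intra-server forwarding, are the
following.
\begin{enumerate}
\item For $k\le n$, every doubly stochastic matrix has a doubly stochastic
component of weight $\Omega(k^2/n^2)$ with at most $k$ nonzero entries per row
and column. This order is optimal (Theorem~\ref{thm:component} and
Proposition~\ref{prop:hub}). The case $k=1$ is classical \cite{MR,MM}.
\item For $2\le k\le\min\{m,n\}$, fan-out $k$ loses nothing when
$T\ge C(n/k)^2\ln(2m/k)$ (Theorem~\ref{thm:lossless}). For $m\ge4k^2$, this
threshold is optimal up to the logarithm (Theorem~\ref{thm:lower}).
\item For $T\ge16n/k$, the loss is $O(n/k^2+\ln^2n)$
(Theorem~\ref{thm:main}). If also $m\ge4k^2$, $k\le\sqrt n/\ln n$ and
$T\le\lfloor n/2\rfloor^2/(4k^2)$, the worst-case loss is $\Theta(n/k^2)$
(Corollary~\ref{cor:tight}).
\item Under dynamic frame sizing with Poisson arrivals at load $\lambda<1$, we
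bound the mean frame length. The part of the bound that depends on $k$ is
$O\big(n/k+n/(k^2(1-\lambda))\big)$ (Theorem~\ref{thm:dfs}).
\end{enumerate}
All implied constants are absolute. They are large, so the results determine
orders of growth and do not improve the elementary bounds at small $k$.

Section~\ref{sec:model} sets up the model and proves the lower bounds.
Section~\ref{sec:sparse} constructs a single slot and derives the lossless
decomposition. Section~\ref{sec:loss} bounds the loss for shorter frames.
Section~\ref{sec:dfs} treats random arrivals, and
Section~\ref{sec:conclusion} lists the questions that remain.

\section{System Model}
\label{sec:model}

We use the discrete-time model of \cite{WCLC}. There are $n\ge2$ servers with
$m$ NICs each, and all NICs are attached to a nonblocking crossbar. A NIC sends
at most one packet and receives at most one packet per slot. Forwarding inside
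a server takes no time. The integer $W_{ij}$ is the number of packets to be
sent from server $i$ to server $j$.

All matrices are $n\times n$ and nonnegative. Inequalities, floors and ceilings
of matrices are entrywise. A \emph{line} is one of the $n$ rows or one of the
$n$ columns. We write $X(v)$ for the sum of $X$ along line $v$, and
$\|X\|=\max_vX(v)$. A matrix is \emph{$D$-regular} if all its line sums equal
$D$. It is \emph{$k$-sparse} if each line has at most $k$ nonzero entries.

\subsection{Schedules with Bounded Fan-Out}

\begin{definition}
A \emph{slot matrix} is an integer matrix $Y$ with $\|Y\|\le m$. The
\emph{completion time with fan-out $k$}, denoted by $\tau_k(W)$, is the least
number of $k$-sparse slot matrices whose sum is $W$. The \emph{port-capacity
bound} is $T=\lceil\|W\|/m\rceil$, and the \emph{loss} is $\tau_k(W)-T\ge0$.
\end{definition}

A slot matrix can be sent in one slot, because each of its packets can be given
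its own NIC at both ends.

We use two standard facts throughout. First, an integer matrix with
$\|X\|\le D$, for an integer $D$, can be \emph{padded} with dummy packets to a
$D$-regular integer matrix. Padding does not decrease $\tau_k$. Second, by
K\H{o}nig's theorem \cite{Konig}, such a matrix is a sum of $D$ subpermutation
matrices, that is, $1$-sparse $0$--$1$ matrices. If $X$ is $D$-regular, these
are permutation matrices. Hence a $D$-regular integer matrix can be cut into
regular integer matrices of any prescribed integer degrees with sum $D$.

\begin{proposition}
\label{prop:basic}
We have $\tau_1(W)=\|\lceil W/m\rceil\|\le T+n-1$. If $k\ge\min\{m,n\}$, then
$\tau_k(W)=T$. If $k$ divides $m$, then $\tau_k(W)\le T+\lceil n/k\rceil$.
\end{proposition}

\bproof
With fan-out one, the pair $(i,j)$ needs $\lceil W_{ij}/m\rceil$ slots, and
K\H{o}nig's theorem applied to $\lceil W/m\rceil$ gives the first claim.
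Applied to $W$, it gives $T$ slot matrices, and every slot matrix is
$\min\{m,n\}$-sparse. For the last claim, apply it to $\lceil kW/m\rceil$,
whose line sums are at most $kT+n$, and serve $k$ terms in each slot.
\eproof

The number $\tau_1(W)$ is the length of the balanced hierarchical schedule of
\cite{WCLC}. Note also that a server with packets for all other servers needs
at least $(n-1)/k$ slots. For dense traffic, a small loss is therefore possible
only when $T$ is at least of order $n/k$.

\subsection{Lower Bounds}

In the following example every server could be scheduled well in isolation. The
loss arises because a large flow ties what one server sends to what another
receives.

\begin{theorem}
\label{thm:lower}
Let $n\ge4$, $N=\lfloor n/2\rfloor$ and $m\ge4k^2$. For every integer $T$ with
$N/(4k^2)\le T\le N^2/(4k^2)$, there is an integer matrix $W$ with zero
diagonal and $\|W\|=mT$ such that
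\[
\tau_k(W)\ge T+\frac{N}{20k^2}.
\]
\end{theorem}

\bproof
Let $w=\lfloor m/(4k^2)\rfloor$. Then $w\ge m/(8k^2)$ and $Nw\le mT$. Take
disjoint sets $\mathcal A$ and $\mathcal B$ of $N$ servers each. Arrange
$\mathcal A$ in a ring, and let $a^+$ be the successor of $a$. Call
$s=\lceil N^2w/(mT)\rceil\le N$ of the servers in $\mathcal B$ \emph{hubs}.

Each $a\in\mathcal A$ sends $w$ packets to every server in $\mathcal B$, and
$mT-Nw$ packets to $a^+$. The hubs jointly send $Nw$ packets to every server in
$\mathcal A$, with no hub sending more than $mT$ in total. Then $\|W\|=mT$, and
there are $NmT+N^2w$ packets.

Consider a $k$-sparse slot matrix $Y\le W$. Let $x_a$, $y_a$ and $z_a$ be its
traffic from $a$ to $\mathcal B$, from $a$ to $a^+$, and from the hubs to
$a^+$, respectively. Since $x_a+y_a\le m$ and $y_a+z_a\le m$,
\[
x_a+y_a+z_a\le m+\min\{x_a,z_a\}.
\]
Sparsity implies that $x_a\le kw$ and that at most $sk$ of the $z_a$ are
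nonzero. So a slot carries at most $Nm+sk^2w$ packets, and
\[
(\tau_k(W)-T)(Nm+sk^2w)\ge N^2w-Tsk^2w.
\]
We have $s\le1+N^2/(4k^2T)\le N^2/(2k^2T)$, so the right side is at least
$N^2w/2$. Also $sk^2w\le Nm/4$. Therefore
$\tau_k(W)-T\ge2Nw/(5m)\ge N/(20k^2)$.
\eproof

The same pattern limits the weight of any sparse component.

\begin{proposition}
\label{prop:hub}
Let $n\ge4$ and $N=\lfloor n/2\rfloor$. There is a doubly stochastic matrix
$A$, with $N^2A$ integer, such that $\beta\le k^2/N^2$ whenever $\beta B\le A$
for a $k$-sparse doubly stochastic $B$. In particular, every expression of $A$
as a convex combination of such matrices has at least $N^2/k^2$ terms.
\end{proposition}

\bproof
Use one hub, which sends $1/N$ to each server in $\mathcal A$. Each
$a\in\mathcal A$ sends $1/N^2$ to every server in $\mathcal B$, and $1-1/N$ to
$a^+$. Pad the deficient lines with multiples of $1/N^2$. The hub row and the
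rows and columns of $\mathcal A$ are already full, so they are unchanged.

Suppose $\beta>0$, and define $x_a,y_a,z_a$ for $B$ as above. Then
$z_a=1-y_a=x_a\le k/(\beta N^2)$. The $z_a$ sum to one and at most $k$ of them
are nonzero. Hence $1\le k^2/(\beta N^2)$.
\eproof

\section{Sparse Birkhoff--von Neumann Decomposition}
\label{sec:sparse}

\subsection{Preliminaries}

We need three tools. They are essentially known, and we prove them in the form
in which they are used. The first is the dependent rounding of Gandhi, Khuller,
Parthasarathy and Srinivasan \cite{GKPS}, together with a variance bound.

\begin{lemma}
\label{lem:round}
For every real matrix $X$ there is a random integer matrix $Z$ with $\E Z=X$ in
which each entry and each line sum is the floor or the ceiling of its value in
$X$. Moreover, for all real numbers $f_v$,
\[
\Var\Big(\sum_vf_vZ(v)\Big)\le2\sum_vf_v^2\,\Var\,Z(v).
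\]
\end{lemma}

\bproof
View the nonintegral entries as the edges of a bipartite graph on the lines.
Choose a cycle or, if there is none, a path between two leaves. Add
$+\epsilon$ and $-\epsilon$ alternately along it. Here $\epsilon$ has mean zero
and takes two values, namely the first positive value and the first negative
value at which some entry becomes integral. Repeat until all entries are
integral.

A line sum changes only when the line has exactly one nonintegral entry, so it
stays between its original floor and ceiling. The entries are martingales, and
each step changes at most two line sums. The variance bound follows from the
orthogonality of martingale increments and $(x+y)^2\le2x^2+2y^2$.
\eproof

The second tool rounds to pieces of unequal sizes. The idea of sorting the
pieces is that of Shmoys and Tardos \cite{ST}. The two-sided form is due to
Budish, Che, Kojima and Milgrom \cite{BCKM}.

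\begin{lemma}
\label{lem:pieces}
Let $X$ be a real matrix, and let a size $p_e\in(0,\sigma]$ be given for each
nonzero entry $e$. There is a random matrix $\widehat X$, supported on these
entries, with $\E\widehat X=X$,
\[
\widehat X_e\le p_e\lceil X_e/p_e\rceil,\qquad \widehat X(v)\le X(v)+\sigma,
\]
and at most $1+\sum_{e\in v}X_e/p_e$ nonzero entries in each line $v$.
\end{lemma}

\bproof
Let $y_e=X_e/p_e$, and order the nonzero entries of each line by nonincreasing
$p_e$. Consider the vectors whose sum over each single entry, and over each
initial segment of each line, lies between the floor and the ceiling of the
same sum for $y$. These sets form a union of two laminar families, so the
constraint matrix is totally unimodular. Hence $y$ is the mean of a random
integer solution $\hat y$. Put $\widehat X_e=p_e\hat y_e$. Along a line, every
partial sum of $\hat y-y$ is at most one. This bounds the number of nonzero
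entries, and summation by parts gives $\widehat X(v)-X(v)\le\sigma$.
\eproof

The third tool is a form of Megiddo's result that a flow can be optimal for the
sources and the sinks at once \cite{Megiddo}. Suppose that every entry and
every line has a capacity, and call a matrix \emph{feasible} if it respects
them. For a set $S$ of rows, or of columns, let $X(S)=\sum_{v\in S}X(v)$, and
let $\nu(S)$ be the maximum of $X(S)$ over feasible $X$.

\begin{lemma}
\label{lem:flow}
Let $\omega_v\ge0$, and let $X$ maximize $\sum_v\omega_vX(v)$ among feasible
matrices. For $\theta\ge0$, let $S$ be the set of rows with $\omega_v>\theta$,
or the set of such columns. Then $X(S)=\nu(S)$.
\end{lemma}

\bproof
By symmetry, let $S$ consist of rows. Suppose that $X'$ is feasible and
$X'(S)>X(S)$. Regard $X'-X$ as a flow in which positive entries run from rows
to columns and negative entries run backwards. Decompose it into cycles and
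source-to-sink paths. The net outflow of $S$ is positive, so some path starts
at a row $a\in S$ with $X'(a)>X(a)$ and ends outside $S$. It ends at a column
$b$ with $X'(b)>X(b)$, or at a row $a'$ with $X'(a')<X(a')$. A small change of
$X$ along this path is feasible. It raises the objective at the rate
$\omega_a+\omega_b>0$ or $\omega_a-\omega_{a'}>0$, a contradiction.
\eproof

\subsection{Constructing One Slot}

Suppose that $W$ is to be cleared in $H$ slots. Ideally, one slot would serve
$W(v)/H$ packets of every line $v$. The next theorem comes close to this with a
sparse slot, on average under any prescribed weights.

\begin{theorem}
\label{thm:slot}
Let $m=2\kappa u$, where $\kappa\ge4$ and $1\le u\le\kappa$ are integers. Let
$W$ be an integer matrix, and let $H\ge\max\{16,\,n/\kappa,\,\|W\|/m\}$ be
real. Define
\[
Q=\lfloor W/u\rfloor,\quad R=W/u-Q,\quad \rho=\frac{\|R\|}{H},\quad
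\eta=\frac1{\sqrt H}.
\]
Let $\sigma=\rho/\kappa$ if $\rho>1$, and $\sigma=0$ otherwise. For every
probability vector $\omega$ on the lines, there is a $13\kappa$-sparse slot
matrix $Y\le W$ such that
\begin{equation}
\sum_v\omega_vY(v)\ge\sum_v\omega_v\frac{W(v)}{H}-18u(\eta+\sigma),
\label{eq:service}
\end{equation}
and such that $Q'=\lfloor(W-Y)/u\rfloor$ satisfies, for every line $v$,
\begin{equation}
Q'(v)\ge(1-1/H)\,Q(v)-2.
\label{eq:chunks}
\end{equation}
\end{theorem}

\bproof
We measure traffic in \emph{chunks} of $u$ packets, so a line can carry
$2\kappa$ chunks in a slot. Note that $\eta\le1/4$. Also
$\rho\le n/H\le\kappa$, so $\sigma\le1$. Set
\[
\gamma=3\eta+2\sigma<\kappa,\qquad
\delta=\frac{\kappa-\gamma}{2\kappa H}\le\frac{\eta^2}{2},
\]
and let $r_v=\delta R(v)$ and $c_v=r_v+2\eta$. Since $W(v)/u\le2\kappa H$, we
have $\delta Q(v)+r_v\le\kappa-\gamma$.

\step{Step 1: Round the whole chunks twice, independently.}
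By Lemma~\ref{lem:round} applied to $Q/2$, we can fix integer matrices with
$Q=Q_1+Q_2$ and $Q_i(v)\le(Q(v)+1)/2$. Let $Z_1$ and $Z_2$ be independent
roundings of $2\delta Q_1$ and $2\delta Q_2$, given by the same lemma. Then
$Z_i\le Q_i$. Each $Z_i$ is allotted half of the slot. Define its idle capacity
at line $v$, the mean of that capacity, and their ratio by
\[
h_{i,v}=\kappa-Z_i(v),\qquad \mu_{i,v}=\E h_{i,v},\qquad
\phi_{i,v}=\frac{h_{i,v}}{\mu_{i,v}}.
\]
We have
\begin{equation}
\mu_{i,v}\ge\kappa-\delta Q(v)-\delta\ge c_v+2\sigma.
\label{eq:mu}
\end{equation}
As $h_{i,v}$ is the floor or the ceiling of $\mu_{i,v}$, it is nonnegative and
its variance is at most $\mu_{i,v}$. Thus $\E\phi_{i,v}=1$, and
\begin{equation}
\Var\Big(\sum_vf_v\phi_{i,v}\Big)\le2\sum_v\frac{f_v^2}{c_v}.
\label{eq:var}
\end{equation}
If $\mu_{i,v}\ge1$, then $\phi_{i,v}\le2$. Otherwise $h_{i,v}\le1$. In both
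cases $\phi_{i,v}\le1/(2\eta)$.

\step{Step 2: Fill the idle capacity with residues.}
Give row $a$ the capacity $c_a\phi_{1,a}$, column $b$ the capacity
$c_b\phi_{2,b}$, and entry $(a,b)$ the capacity
\begin{equation}
\tfrac32\,\delta R_{ab}\,\phi_{1,a}\,\phi_{2,b}.
\label{eq:cap}
\end{equation}
Let $X_1$ be a feasible matrix that maximizes $\sum_v\omega_vX_1(v)$. Define
$X_2$ in the same way with the indices $1$ and $2$ exchanged. We claim that,
for every fixed set $S$ of rows or of columns,
\begin{equation}
\E\,\nu(S)\ge\sum_{v\in S}(r_v-2\eta).
\label{eq:nu}
\end{equation}

By symmetry, it suffices to treat a set of rows and the capacities of $X_1$.
Let $K_{ab}=(1+\eta/c_b)\,\delta R_{ab}$. Since $c_b\ge2\eta$ and $R_{ab}<1$,
\begin{equation}
K_{ab}\le\tfrac32\delta R_{ab},\qquad K_{ab}^2\le\tfrac98\eta^2\delta R_{ab}.
\label{eq:K}
\end{equation}
Start from the matrix with entries $K_{ab}\phi_{1,a}\phi_{2,b}$ in the rows of
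$S$ and zeros elsewhere. It respects \eqref{eq:cap}. Its line sums are
$\phi_{1,a}F_a$ for $a\in S$ and $\phi_{2,b}G_b$ for the columns, where
\[
F_a=\sum_bK_{ab}\phi_{2,b},\qquad G_b=\sum_{a\in S}K_{ab}\phi_{1,a}.
\]
Scale each row down to the sum $\phi_{1,a}\min\{F_a,r_a\}$. Then scale down
each column that exceeds its capacity. The result is feasible, so
\[
\nu(S)\ge\sum_{a\in S}\phi_{1,a}\min\{F_a,r_a\}
-\sum_b\phi_{2,b}(G_b-c_b)^+.
\]
Now $\phi_{1,a}$ is independent of $F_a$, and $\phi_{2,b}$ is independent of
$G_b$. Hence
\[
\E\,\nu(S)\ge\sum_{a\in S}\big(r_a-\E(r_a-F_a)^+\big)-\sum_b\E(G_b-c_b)^+.
\]

We bound both errors with the inequality $(x-s)^+\le x^2/(4s)$, valid for
$s>0$. For a row, $\E F_a=r_a+s_a$ with $s_a=\eta\sum_b\delta R_{ab}/c_b$. By
\eqref{eq:var} and \eqref{eq:K}, $\Var\,F_a\le\frac94\eta s_a$. It follows that
$\E(r_a-F_a)^+\le\frac9{16}\eta$. (If $s_a=0$, then $r_a=0$ and this is
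trivial.) For the columns, $\E G_b\le(1+\eta/c_b)r_b\le c_b-\eta$, and
\[
\sum_b\Var\,G_b\le\tfrac94\eta^2\sum_{a\in S}\frac{r_a}{c_a}
\le\tfrac94\eta^2|S|.
\]
Hence $\sum_b\E(G_b-c_b)^+\le\frac9{16}\eta|S|$. This proves \eqref{eq:nu}.

Apply \eqref{eq:nu} to the sets in Lemma~\ref{lem:flow} and integrate over
$\theta\ge0$. For $i=1,2$ we obtain
\begin{equation}
\E\sum_v\omega_vX_i(v)\ge\sum_v\omega_vr_v-2\eta.
\label{eq:light}
\end{equation}

\step{Step 3: Make the residual traffic sparse.}
Let $X=X_1+X_2$ and $h_v=h_{1,v}+h_{2,v}\le2\kappa$. By \eqref{eq:cap} and
$\phi_{i,v}\le1/(2\eta)$, we have $X\le\frac38R$. Since
$c_v\phi_{i,v}\le c_v+1$ and $c_v\le(\rho+1)/2$,
\begin{equation}
X(v)\le c_v(\phi_{1,v}+\phi_{2,v})\le\rho+3.
\label{eq:load}
\end{equation}
If $h_{i,v}\ge1$, then $\phi_{i,v}\ge1/2$, and \eqref{eq:mu} gives
$c_v\phi_{i,v}\le h_{i,v}-\sigma$. If $h_{i,v}=0$, then $c_v\phi_{i,v}=0$. So
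every line satisfies
\begin{equation}
X(v)=0\quad\text{or}\quad X(v)\le h_v-\sigma.
\label{eq:room}
\end{equation}

If $\rho\le1$, put $\widehat X=X$ and go to Step~4. Suppose that $\rho>1$.
Consider the four sums of $\phi_{i,v}$, for $i=1,2$, over all rows or over all
columns. Each has mean $n\le\kappa H$ and, by \eqref{eq:var}, variance at most
$n/\eta$. By Chebyshev's inequality, each exceeds $2\kappa H$ with probability
at most $\eta/\kappa$. If any of them does, put $\widehat X=0$. This lowers the
expectation of each line sum by at most $2\kappa\cdot4\eta/\kappa=8\eta$.

Otherwise, obtain $\widehat X$ from Lemma~\ref{lem:pieces} with
$p_e=\min\{R_e,\sigma\}$. Then $\widehat X_e\le\max\{p_e,2X_e\}\le R_e$, and
$\widehat X(v)\le h_v$ by \eqref{eq:room}. The number of nonzero entries in
line $v$ is at most
\[
1+\frac{X(v)}{\sigma}+\sum_{i=1}^2\ \sum_{e\in v:\,R_e>0}\frac{(X_i)_e}{R_e}.
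\]
The second term is at most $4\kappa$ by \eqref{eq:load}. Each inner sum is at
most $3\kappa$. To see this, take $i=1$ and a row $a$; the other cases are
symmetric. If $\mu_{1,a}\ge1$, then \eqref{eq:cap} bounds the sum by
$3\delta\sum_b\phi_{2,b}\le6\delta\kappa H\le3\kappa$. If $\mu_{1,a}<1$, then
$X_1(a)\le h_{1,a}\le1$, and every nonzero $R_e$ is at least $1/u\ge1/\kappa$.
Thus $\widehat X$ is $(10\kappa+1)$-sparse.

\step{Step 4: Return to packets.}
In all cases, $\widehat X\le R$ and $\widehat X(v)\le h_v$. Round
$u\widehat X$ to an integer matrix $Y_0$ by Lemma~\ref{lem:round}. Since $uR$
and $uh_v$ are integral, $Y_0\le uR$ and $Y_0(v)\le uh_v$. If $\rho>1$, then
$Y_0$ inherits the sparsity of $\widehat X$. If $\rho\le1$, then
$Y_0(v)\le4u\le4\kappa$ by \eqref{eq:load}, so $Y_0$ is $4\kappa$-sparse.
Each $Z_i$ is $\kappa$-sparse. Therefore
\[
Y=u(Z_1+Z_2)+Y_0
\]
is always a $13\kappa$-sparse slot matrix with $Y\le W$. It always satisfies
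\eqref{eq:chunks}, because $Q'\ge Q-Z_1-Z_2$ and
$Z_1(v)+Z_2(v)\le2\delta Q(v)+2$.

Finally, \eqref{eq:light} and Step~3 give
\begin{align*}
\E\sum_v\omega_vY(v)&\ge2\delta\sum_v\omega_vW(v)-12u\eta\\
&\ge\sum_v\omega_v\frac{W(v)}H-2u\gamma-12u\eta.
\end{align*}
Since $2\gamma+12\eta\le18(\eta+\sigma)$, some outcome satisfies
\eqref{eq:service}.
\eproof

\subsection{Decomposition without Loss}

If the slot just constructed leaves fewer than $m$ sending NICs idle in the
whole cluster, then part of it is exactly regular. This observation gives a
converse to Proposition~\ref{prop:hub}.

\begin{theorem}
\label{thm:component}
Let $1\le k\le n$ and $\beta=10^{-6}(k/n)^2$. For every doubly stochastic
matrix $A$, there is a $k$-sparse doubly stochastic matrix $B$ with
$\beta B\le A$. Consequently, every $D$-regular integer matrix dominates a
$k$-sparse $d$-regular integer matrix for each integer $0\le d\le\beta D$.
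\end{theorem}

\bproof
The matrix $A$ is a convex combination of at most $n^2$ permutation matrices
\cite{MR}, and one of them has weight at least $1/n^2$. This settles the case
$k<52$.

For $k\ge52$, let $\kappa=\lfloor k/13\rfloor\ge k/17$. Apply
Theorem~\ref{thm:slot} with uniform $\omega$ and
\[
u=\kappa,\quad m=2\kappa^2,\quad H=(20n/\kappa)^2,\quad W=\lfloor mHA\rfloor.
\]
Here $\eta=\kappa/(20n)$, $\sigma\le n/(\kappa H)=\kappa/(400n)$, and
$W(v)\ge mH-n$. By \eqref{eq:service}, the sum of all entries of $Y$ is at
least
\[
nm-\frac{n^2}{H}-18n\kappa(\eta+\sigma)\ge nm-\kappa^2=nm-\frac m2.
\]
Write $Y$ as a sum of $m$ subpermutation matrices. Each one that is not a
permutation matrix has at most $n-1$ ones. So at least $m/2$ of them are
permutation matrices. Let $B$ be the average of $m/2$ of these. Then $B$ is
$k$-sparse and $\frac m2B\le Y\le mHA$. Moreover,
$1/(2H)=\kappa^2/(800n^2)\ge\beta$.

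For the last claim, let $DA$ be the given integer matrix and round $dB\le DA$
by Lemma~\ref{lem:round}.
\eproof

\begin{theorem}
\label{thm:lossless}
There are absolute constants $C_1$ and $C_2$ such that the following hold.
\begin{enumerate}
\item For $1\le k\le n$, every $D$-regular integer matrix is a sum of at most
$C_1(n/k)^2\ln(2+Dk/n^2)$ regular $k$-sparse integer matrices.
\item If $2\le k\le\min\{m,n\}$ and $T\ge C_2(n/k)^2\ln(2m/k)$, then every
integer matrix $W$ with port-capacity bound $T$ has $\tau_k(W)=T$.
\end{enumerate}
\end{theorem}

\bproof
\emph{(i) Decomposition.}
While the remaining degree $D'$ is at least $k/\beta$, use
Theorem~\ref{thm:component} to remove a matrix of degree
$\lfloor\beta D'\rfloor\ge\beta D'/2$. This happens at most
$1+(2/\beta)\ln(1+\beta D/k)$ times. What remains is a sum of fewer than
$k/\beta$ permutation matrices. Taking them $k$ at a time gives at most
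$1+1/\beta$ further terms.

\emph{(ii) Packing into slots.}
Pad $W$ to degree $mT$, and apply (i) with sparsity $\lfloor k/2\rfloor$. With
$x=Tk^2/n^2$, the number of terms is at most $9C_1T\ln(2+xm/k)/x$. For
sufficiently large $C_2$, this is at most $T$. Add zero matrices to obtain
exactly $T$ terms, whose average degree is $m$.

We pair the terms as in Walker's alias method \cite{Walker}. The smallest
degree $d$ is at most $m$ and, if $T>1$, some other term has degree at least
$m$. Fill one slot with the first term and an $(m-d)$-regular part of the
second. This slot is $k$-sparse. There remain $T-1$ terms of average degree
$m$, and induction completes the schedule.
\eproof

\section{Bounding the Loss in Shorter Frames}
\label{sec:loss}

Below the threshold of Theorem~\ref{thm:lossless}, some NICs may have to stay
idle. We use the weights in Theorem~\ref{thm:slot} to spread the idle time over
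the servers.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge2$, all $m,k\ge1$ and
every integer matrix $W$ with port-capacity bound $T$,
\[
\tau_k(W)\le\max\Big\{T,\frac{16n}{k}\Big\}+C\Big(\frac n{k^2}+\ln^2n\Big).
\]
\end{theorem}

\bproof
Proposition~\ref{prop:basic} covers the cases $k<4500$ and $k>n$. In the
remaining cases let $\kappa=\lfloor k/15\rfloor$, so that $\kappa\ge300$ and
$\kappa\ge k/16$. Replace $T$ by $\max\{T,\lceil n/\kappa\rceil\}$, and pad $W$
to degree $mT$. It suffices to clear $W$ in $T+O(n/\kappa^2+\ln^2n)$ slots.

\step{Step 1: Shorten the frame without loss.}
As long as $T\ge10^6(n/k)^2$, Theorem~\ref{thm:component} supplies an
$m$-regular $k$-sparse slot. Serving it lowers $T$ by one. We may therefore
assume that
\begin{equation}
n/\kappa\le T=O(n^2/\kappa^2).
\label{eq:range}
\end{equation}

\step{Step 2: Reduce the number of NICs.}
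Suppose that $m>2\kappa^2$. Let $g=\lceil m/(2\kappa^2)\rceil$, and write
$m=gm_1+m_2$ with $0\le m_2<g$. Then $\kappa^2\le m_1\le2\kappa^2$. Cut off a
regular part of $W$ of degree $m_2(T-n)^+$. By Proposition~\ref{prop:basic},
$m_2$ NICs per server clear this part within $T$ slots with fan-out one.

The rest has degree at most $gm_1T+m_2n$. Divide it by $g$ and round up, which
gives line sums of at most $m_1T+2n$. Treat $g$ NICs as one NIC and $g$ packets
as one packet, and pad again. At the price of one peer per slot and an increase
of $T$ by $\lceil2n/\kappa^2\rceil$, we may thus assume that $m\le2\kappa^2$.

Next write $m=2\kappa u+j$ with $0\le j<2\kappa$. Cut off $jT$ permutation
matrices, and serve $j$ of them per slot on $j$ of the NICs. If $u=0$, nothing
remains. These two side schedules run in parallel with the main one and use at
most $2\kappa$ peers together. So it remains to clear an $mT$-regular matrix
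with fan-out $13\kappa$, where $m=2\kappa u$, $1\le u\le\kappa$, and
\eqref{eq:range} holds.

\step{Step 3: Favor the lines that are behind.}
Let $W_t$ be the traffic left after $t$ slots, and let $\ell=\ln(2n)$. Define
\[
H_t=\ln\sum_ve^{W_t(v)/m}\ge\|W_t\|/m.
\]
Then $H_0=T+\ell$. Let $H_*=\max\{n/\kappa,16\ell\}$. While $H_t\ge H_*$, serve
the slot $Y$ that Theorem~\ref{thm:slot} gives for $W_t$, with $H=H_t$ and
$\omega_v=e^{W_t(v)/m-H_t}$. We attach the subscript $t$ to the quantities of
that theorem. Define
\[
\xi_t=H_{t+1}-H_t+1=\ln\sum_v\omega_ve^{1-Y(v)/m}\ge0.
\]
Since $e^x\le1+2x$ on $[0,1]$, we have $\xi_t\le2\sum_v\omega_v(1-Y(v)/m)$. The
entropy of $\omega$ is at most $\ell$, so
$\sum_v\omega_vW_t(v)/m\ge H_t-\ell$. With \eqref{eq:service}, this yields
\[
\xi_t\le\frac{2\ell}{H_t}+\frac{18(\eta_t+\sigma_t)}{\kappa}\le\frac12.
\]
Thus each slot lowers $H_t$ by at least $1/2$ and at most $1$. The process
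stops after some number $J$ of slots, and
\begin{equation}
J-t\le2H_t\qquad(0\le t\le J).
\label{eq:left}
\end{equation}
Let $\Lambda=\ell+\sum_{t<J}\xi_t$. Then $t+H_t\le T+\Lambda$ for all $t\le J$.
Comparison with integrals gives $\sum_{t<J}1/H_t\le2\ln H_0$ and
$\sum_{t<J}\eta_t\le4\sqrt{H_0}$. By \eqref{eq:range},
\begin{equation}
\Lambda\le O\Big(\frac n{\kappa^2}+\ln^2n\Big)
+\frac{18}\kappa\sum_{t<J}\sigma_t.
\label{eq:Lambda}
\end{equation}

\step{Step 4: The residues do not accumulate.}
Since $\rho_t\le n/H_t$, we have $\sigma_t=0$ whenever $H_t\ge n$. Let $s<J$ be
the first index with $H_s<n$. If there is none, the sum in \eqref{eq:Lambda} is
zero. Define
\[
\psi_t=\max_v\Big(2\kappa-\frac{Q_t(v)}{H_t}\Big).
\]
As $Q_t(v)+R_t(v)\le2\kappa H_t$, we have $\kappa\sigma_t\le\rho_t\le\psi_t$.

Every line satisfies $W_s(v)\ge m(T-s)\ge m(H_s-\Lambda)$ and
$Q_s(v)\ge W_s(v)/u-n$. Hence $H_s\psi_s\le n+2\kappa\Lambda$. Next, divide
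\eqref{eq:chunks} by $H_{t+1}$, and use $H_t-1=H_{t+1}-\xi_t$ and
$Q_t(v)\le2\kappa H_t$. This gives
\[
\psi_{t+1}\le\psi_t+\frac{2+2\kappa\xi_t}{H_{t+1}}.
\]
By \eqref{eq:left}, this increment enters at most $2H_{t+1}$ of the terms
$\psi_s,\ldots,\psi_{J-1}$. Also $J-s\le2H_s\le2n$. Therefore
\[
\sum_{t=s}^{J-1}\psi_t\le2H_s\psi_s+\sum_{t=s}^{J-1}(4+4\kappa\xi_t)
\le10n+8\kappa\Lambda.
\]
So the last term of \eqref{eq:Lambda} is at most
$180n/\kappa^2+144\Lambda/\kappa$. Since $144/\kappa<1/2$, we conclude that
$\Lambda=O(n/\kappa^2+\ln^2n)$.

\step{Step 5: Clear the remainder.}
We have $n/\kappa-1\le H_J<H_*$; when $J=0$, the lower bound comes from
\eqref{eq:range}. Let $M=\lceil(1+1/\kappa)(H_J+1)\rceil$. Cut every entry of
$W_J$ into pieces of $u$ packets and at most one smaller piece. A line has at
most $2\kappa H_J+n\le3\kappa M$ pieces.

As in \cite{ST}, sort the pieces of each line by nonincreasing size and divide
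them into consecutive groups of $M$, of which the last may be smaller. Each
piece joins a group of its row to a group of its column. The resulting
bipartite multigraph has maximum degree at most $M$, so K\H{o}nig's theorem
splits it into $M$ matchings.

A matching has at most $3\kappa$ pieces in any line. Its piece from the first
group has size at most $u$. Its piece from any later group is no larger than
the average piece of the preceding group. Its load on line $v$ is therefore at
most
\[
u+\frac{W_J(v)}M\le u+\frac{2\kappa^2u}{\kappa+1}\le m.
\]
So each matching is a $3\kappa$-sparse slot matrix. The total number of slots
is
\[
J+M\le T+\Lambda+\frac{H_*}{\kappa}+3
=T+O\Big(\frac n{\kappa^2}+\ln^2n\Big).
\]
\eproof

Together with Theorem~\ref{thm:lower}, this determines the order of the loss.

\begin{corollary}
\label{cor:tight}
Suppose that $k\le\sqrt n/\ln n$, $m\ge4k^2$, and $T$ is an integer with
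$16n/k\le T\le\lfloor n/2\rfloor^2/(4k^2)$. Then the maximum of $\tau_k(W)-T$
over all integer matrices with port-capacity bound $T$ is $\Theta(n/k^2)$.
\end{corollary}

\section{Dynamic Frame Sizing with Bounded Fan-Out}
\label{sec:dfs}

We now let packets arrive over time and use dynamic frame sizing as in
\cite{WCLC}. The numbers of arrivals are Poisson, independent across slots and
server pairs, with rates that do not depend on time. Let $m\lambda$ be the
largest line sum of the server-level rate matrix. The system starts empty, and
the first frame has length $L_1=1$. If $W^{(f)}$ is the matrix of arrivals
during frame $f$, then the next frame serves exactly these packets and has
length
\[
L_{f+1}=\max\{1,\tau_k(W^{(f)})\}.
\]

The stability proof in \cite{WCLC} takes the frame length to be the
port-capacity bound, whereas the hierarchical schedule has length $\tau_1$. The
case $k=1$ of the next theorem shows that the stability conclusion is
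unaffected by this difference. The proof follows the exponential-moment
argument of \cite{WCLC}.

\begin{theorem}
\label{thm:dfs}
Suppose that $\lambda<1$. Let $\Gamma=1+C(n/k^2+\ln^2n)$, with $C$ as in
Theorem~\ref{thm:main}. Then, for every frame $f$,
\[
\E L_f\le\frac{16n}k+\frac{2\Gamma}{1-\lambda}
+\frac{4\ln(2n+1)}{m(1-\lambda)^2}.
\]
\end{theorem}

\bproof
Let $a=16n/k$, $\theta=m(1-\lambda)/2$ and $\alpha=(1+\lambda)/2$. By
Theorem~\ref{thm:main},
\[
L_{f+1}\le\Gamma+\max\{a,\|W^{(f)}\|/m\}.
\]
Given $L_f$, each line sum of $W^{(f)}$ is Poisson with mean at most
$m\lambda L_f$. Since $e^x-1\le x+x^2$ on $[0,1]$, we have
$m\lambda(e^{\theta/m}-1)\le\alpha\theta$. Bounding the maximum by a sum gives
\[
\E e^{\theta L_{f+1}}\le e^{\theta\Gamma}
\big(e^{\theta a}+2n\,\E e^{\alpha\theta L_f}\big).
\]
Let $y_f=\ln\E e^{\theta L_f}$ and $b=\theta\Gamma+\ln(2n+1)$. By Jensen's
inequality, $\E e^{\alpha\theta L_f}\le e^{\alpha y_f}$. Hence
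$y_{f+1}\le b+\max\{\theta a,\alpha y_f\}$. Since $y_1=\theta\le b$, induction
gives $y_f\le\theta a+b/(1-\alpha)$. The theorem follows from
$\E L_f\le y_f/\theta$.
\eproof

The term $16n/k$ reflects the time needed to visit all peers, and it does not
grow with the load. Only the loss term $\Gamma$ is multiplied by
$1/(1-\lambda)$. With $k$ equal lanes, the same argument would place a term of
order $n/k$ in that position.

\section{Conclusion}
\label{sec:conclusion}

Server fan-out interpolates between the hierarchical and the flat BvN
decomposition. In the range of Corollary~\ref{cor:tight}, allowing $k$ peers
per slot reduces the worst-case loss from order $n$ to order $n/k^2$. For
$2\le k\le\min\{m,n\}$, the loss vanishes once the port-capacity bound exceeds
a constant times $(n/k)^2\ln(2m/k)$. In matrix terms, the largest weight that
can be guaranteed for a $k$-sparse doubly stochastic component is
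$\Theta(k^2/n^2)$ for $1\le k\le n$.

Several questions remain. We do not know whether the logarithms in
Theorems~\ref{thm:lossless} and~\ref{thm:main} are needed. In particular, we
have not shown that every real doubly stochastic matrix is a convex combination
of $O(n^2/k^2)$ doubly stochastic matrices that are $k$-sparse. Our lower bound
on the loss assumes $m\ge4k^2$, and the loss may be smaller when $k$ is close
to $m$. Finally, a design with small constants, and an analysis with finite
intra-server bandwidth, would be needed to apply these ideas at the sizes of
present clusters.

\end{document}
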